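# Exponential Tail Bounds for Probabilistic Recurrence Relations from Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp's exponential tail bound for probabilistic recurrences with several calls assumes that the expected costs of the subproblems never sum to more than the expected cost of the problem. Later work replaced this by other sufficient conditions. We give a criterion that is also necessary.

Take any discrete recurrence with independent calls, non-negative tolls and finite expected costs. Let $T$ range over the costs of all reachable calls, each conditioned on its first random split. Let $K$ be the supremum of $\mathbb E[T^2]/\mathbb E[T]$, and let $\Lambda$ be the supremum of the subexponential norm of $T$. We prove that $K/(1+\sqrt2)\le\Lambda\le 2K$, and that the factor $2$ is optimal. Two linear recurrences thus determine the best uniform exponential tail bound, up to a constant in the exponent.

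Suppose further that these conditional expected costs exceed the expected cost of the initial call by at most a constant factor. Then a bound of Karp's form holds if and only if every call costs at least a fixed fraction of its mean with at least a fixed probability. For recurrences with finite variances, we prove analogous results on concentration around the mean, using second and fourth central moments.

## 1 Introduction

This paper determines when the cost of a probabilistic recurrence has exponential tails, uniformly over its subproblems. We describe the problem and the known results, and then state our contributions.

***Probabilistic recurrences.*** A randomized divide-and-conquer algorithm pays a toll $a$ on an instance $x$, produces random subproblems $y_1,\dots,y_k$, and solves them independently. Its cost obeys the probabilistic recurrence relation (PRR)
$$T(x)=a+T(y_1)+\dots+T(y_k).$$
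The mean $f(x)=\mathbb E[T(x)]$ satisfies a linear recurrence. Once $f$ is known, so does the second moment. Exponential tail bounds are harder, because the recurrence for the moment generating function is non-linear when $k\ge2$.

***Previous results on moments.*** Moments of running times can be bounded automatically [15, 25]. The tail bounds derived from them through Markov-type inequalities decay only polynomially.

***Previous results on exponential tails.*** For tolls determined by the instance, Karp [13, Theorem 1.5] proved that $\Pr[T(x)\ge(r+1)f(x)]\le e^{-r}$ provided that
$$\textstyle\sum_i f(y_i)\le f(x)\quad\text{for every instance }x\text{ and every possible outcome }(y_1,\dots,y_k).\tag{Karp}$$
This inequality always holds on average, but it often fails for individual outcomes. Relaxing it was posed as an open problem in [13, 7].

Tassarotti [23] replaced it by the existence of weights whose total never grows. Wang, Sun, Fu, Huang, Goharshady and Chatterjee [26] proposed to exponentiate an upper bound on the expected cost so as to obtain a supermartingale. They asked whether this technique can be used to relax (Karp). Sun, Fu, Chatterjee and Goharshady [22] showed that the technique succeeds when the expected toll is monotone and bounds the one-step change of the expected cost up to a constant. These results give sufficient conditions, and leave open which recurrences have exponential tails.

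***Our contributions.*** We treat discrete PRRs with independent calls, non-negative tolls and finite means.

1. **Two moments determine the uniform exponential scale** (Theorem 3.6). Let $K$ be the supremum of $\mathbb E[T^2]/\mathbb E[T]$ over the calls reachable from $x$, each conditioned on its first split. If $0<K<\infty$, then
$$\Pr[T(x)\ge\kappa]\le\frac{f(x)/K}{e^{\kappa/(2K)}-1}\qquad(\kappa>0).$$
The constant $2$ is optimal. Conversely, a bound $2e^{-\kappa/t}$ can hold for all of these conditioned calls only if $t=\Omega(K)$. No bound on the number of calls and no monotonicity is needed.

2. **An exact replacement for Karp's condition** (Theorem 4.2). Suppose that no split reachable from $x$ has expected cost above a constant times $f(x)$. Then $\Pr[T(x)>rf(x)]\le Ce^{-cr}$ holds uniformly if and only if $\Pr[T(x)\ge\delta f(x)]\ge\delta$ holds uniformly for some $\delta>0$.

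3. **Concentration around the mean** (Theorems 5.3 and 5.4). If variances are finite, the second and fourth central moments determine the uniform exponential scale of $T-\mathbb E[T]$ up to absolute constants. Under the corresponding growth assumption, any non-degenerate limit law for the standardized cost implies exponential concentration and convergence of all moments.

As a case study, we obtain an exponential tail bound for the Random-Facet simplex algorithm on acyclic unique sink orientations of cubes. The standard recurrence for this algorithm violates (Karp).

***Novelty.*** Two moments of a single random variable say little about its tail. Two moments of all subproblems of a recurrence, however, yield an exponential supermartingale by an explicit formula. The closest precedent known to us is a solvability criterion for semilinear elliptic equations [4, 12], which we discuss in Section 7.

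## 2 Preliminaries

### 2.1 Probabilistic Recurrence Relations

***PRRs.*** A PRR consists of a countable set of *instances* and, for each instance $x$, a discrete probability distribution over the *splits* of $x$. A split $s$ specifies a toll $a\in[0,\infty)$ and a finite, possibly empty, list of instances $y_1,\dots,y_k$. We always write $a$ and $y_i$ for the components of the split at hand, and $\mathbb E_x$ for the average over the splits of $x$.

A call on $x$ draws a split, pays its toll, and issues calls on $y_1,\dots,y_k$. Every call uses fresh independent randomness. The components of one split may depend on each other arbitrarily. Instances need not have sizes, and the recursion depth need not be bounded.

***Costs and moments.*** Let $T(x)$ be the sum of the tolls in the call tree of $x$. For a split $s$ of $x$, let $T(s)$ be this cost conditioned on the first split being $s$. Thus $T(s)=a+\sum_iT(y_i)$ with independent summands.

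The letter $z$ stands for an instance or a split. Put $f(z)=\mathbb E[T(z)]$ and $g(z)=\mathbb E[T(z)^2]$. We assume throughout that $f$ is finite. We have
$$f(x)=\mathbb E_x f(s),\qquad f(s)=a+\sum_if(y_i),\qquad g(x)=\mathbb E_xg(s),\qquad g(s)=b(s)+\sum_ig(y_i),\tag{1}$$
where
$$b(s)=f(s)^2-\sum_if(y_i)^2=a^2+2a\sum_if(y_i)+2\sum_{i<j}f(y_i)f(y_j).$$

**Lemma 2.1.** *If $H\ge0$ satisfies $H(x)\ge\mathbb E_x\big[b(s)+\sum_iH(y_i)\big]$ for every instance $x$, then $g(x)\le H(x)$ for every $x$.*

*Proof.* Let $T_m$ be the cost of the first $m$ levels of the call tree, so that $T_0=0$. Since $\mathbb E[T_m]\le f$, expanding the square gives
$$\mathbb E[T_{m+1}(x)^2]\le\mathbb E_x\Big[b(s)+\sum_i\mathbb E[T_m(y_i)^2]\Big].$$
By induction $\mathbb E[T_m^2]\le H$, and monotone convergence finishes the proof. ∎

### 2.2 Tail Scales

***The subexponential norm.*** Let $\|X\|=\inf\{t>0:\mathbb E[e^{|X|/t}]\le2\}$. If $\|X\|\le t$, then $\Pr[|X|\ge\kappa]\le2e^{-\kappa/t}$ for all $\kappa\ge0$. Conversely, integrating this tail bound gives $\|X\|\le3t$.

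***Parameters.*** An instance or split is *reachable* from $x$ if it occurs in the call tree of $x$ with positive probability. This includes $x$ and its own splits. With the convention $0/0=0$, define
$$\Lambda(x)=\sup_s\|T(s)\|,\qquad K(x)=\sup_s\frac{g(s)}{f(s)},\qquad B(x)=\sup_sf(s),$$
where $s$ ranges over the splits reachable from $x$. Let $\Lambda_0(x)$ and $K_0(x)$ be the first two suprema taken over reachable instances instead. Then
$$\max\{K_0(x),B(x)\}\le K(x)\le K_0(x)+B(x).\tag{2}$$
The left inequality follows from averaging over splits and from $g\ge f^2$. The right one follows from $g(s)\le f(s)^2+\sum_ig(y_i)$. When we study a fixed $x$, we discard everything that is not reachable from it.

***Problem statement.*** We want to determine $\Lambda(x)$ from linear recurrences, and to decide when $\|T(x)\|=O(f(x))$ uniformly in $x$.

## 3 The General Method

### 3.1 From Two Moments to an Exponential Supermartingale

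Exact moments are often unavailable, so we allow inductive upper bounds.

**Definition 3.1.** A *two-moment certificate* consists of a number $\hat K>0$ and finite non-negative functions $\hat f,\hat g$ on instances. They are extended to splits by
$$\hat f(s)=a+\sum_i\hat f(y_i),\qquad \hat g(s)=\hat f(s)^2+\sum_i\big(\hat g(y_i)-\hat f(y_i)^2\big),$$
and must satisfy:

- (C1) $\hat f(x)\ge\mathbb E_x\hat f(s)$ for every instance $x$;
- (C2) $\hat g(x)\ge\mathbb E_x\hat g(s)$ and $\hat g(x)\ge\hat f(x)^2$ for every instance $x$;
- (C3) $\hat g(z)\le\hat K\hat f(z)$ for every instance and every split $z$.

These conditions give $\hat f(z)^2\le\hat g(z)\le\hat K\hat f(z)$. Hence $\hat f(z)\le\hat K$, and every toll is at most $\hat K$.

Fix $0<\lambda\le1/(2\hat K)$ and put $\mu=\big(1-\sqrt{1-2\lambda\hat K}\big)/\hat K$. Then
$$\mu=\lambda+\hat K\mu^2/2.\tag{3}$$
Call a pair $(p,v)$ of non-negative numbers *admissible* if $p^2+v\le\hat Kp$. One should think of $p$ as a mean and $v$ as a variance. Define
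$$W(p,v)=1+\lambda p+\tfrac{\mu^2}{2}(p^2+v).$$
By (3), every admissible pair satisfies $W(p,v)\le1+\mu p$.

**Lemma 3.2.** *If the pairs $(p_1,v_1),\dots,(p_m,v_m)$ and their sum $(p,v)$ are admissible, then $\prod_iW(p_i,v_i)\le W(p,v)$.*

*Proof.* If $p_i=0$, then $v_i=0$ and the pair can be discarded. We use induction on the number of remaining pairs. There is nothing to prove for at most one pair.

Choose $j$ maximizing $v_j/p_j$, and let $(p',v')$ be the sum of the other pairs. The ratio $v/p$ is a weighted mean of $v'/p'$ and of $v_j/p_j\ge v'/p'$. Therefore $p'+v'/p'\le p+v/p\le\hat K$, so $(p',v')$ is admissible.

By induction, the product over $i\ne j$ is at most $W':=W(p',v')$. With $W_j=W(p_j,v_j)$, we get
$$W'W_j=W'+W_j-1+(W'-1)(W_j-1)\le W'+W_j-1+\mu^2p'p_j=W(p,v).\qquad∎$$

**Theorem 3.3 (Soundness).** *Given a two-moment certificate and $\lambda,\mu$ as above, every instance or split $z$ satisfies $\mathbb E[e^{\lambda T(z)}]\le1+\mu\hat f(z)$. In particular, for all $\kappa>0$,*
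$$\mathbb E\big[e^{T(z)/(2\hat K)}\big]\le1+\frac{\hat f(z)}{\hat K}\le2,\qquad \Pr[T(z)\ge\kappa]\le\frac{\hat f(z)/\hat K}{e^{\kappa/(2\hat K)}-1}.$$

*Proof.* Put $W(z)=1+\lambda\hat f(z)+\frac{\mu^2}2\hat g(z)$, and fix a split $s$.

The pair $(a,0)$ is admissible because $a\le\hat K$. By (3), $\mu\ge\lambda+\hat K\lambda^2/2$, so $\mu^2\ge\lambda^2+a\lambda^3$. With $u=\lambda a\le1/2$, this gives
$$W(a,0)\ge1+u+u^2/2+u^3/2\ge e^u.$$

Apply Lemma 3.2 to $(a,0)$ and the pairs $(\hat f(y_i),\hat g(y_i)-\hat f(y_i)^2)$. These pairs and their sum are admissible by (C3). We obtain $e^{\lambda a}\prod_iW(y_i)\le W(s)$. Averaging over $s$ and using (C1) and (C2) yields
$$\mathbb E_x\Big[e^{\lambda a}\prod_iW(y_i)\Big]\le W(x).\tag{4}$$

Since $W\ge1$, induction on $m$ using (4) gives $\mathbb E[e^{\lambda T_m(x)}]\le W(x)$. By monotone convergence, $\mathbb E[e^{\lambda T(x)}]\le W(x)$. For a split, it follows that $\mathbb E[e^{\lambda T(s)}]\le e^{\lambda a}\prod_iW(y_i)\le W(s)$. In both cases $W(z)\le1+\mu\hat f(z)$.

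For $\lambda=1/(2\hat K)$ we have $\mu=1/\hat K$. The tail bound is Markov's inequality for $e^{\lambda T(z)}-1$. ∎

### 3.2 From Exponential Tails to Two Moments

For a single random variable $X\ge0$, the norm $\|X\|$ does not bound $\mathbb E[X^2]/\mathbb E[X]$. For example, let $X$ equal $\ln(1/p)$ with probability $p$, and $0$ otherwise. A converse must therefore use the recursive structure. It does so through the following inequality.

**Lemma 3.4.** *Let $0\le F_i\le U_i$ for $i=1,\dots,m$. Put $F=\sum_iF_i$ and $U=\prod_i(1+U_i)-1$. If $1+U\le L$, then*
$$\sum_i\frac{F_i^2}{U_i}-\frac{F^2}{U}\ \ge\ \frac{2}{1+\sqrt L}\sum_{i<j}F_iF_j .$$

*Proof.* We may assume that all $U_i>0$ and that $m\ge2$. For $m=2$, the left side equals
$$\frac{U_2(1+U_1)}{U_1U}F_1^2+\frac{U_1(1+U_2)}{U_2U}F_2^2-\frac{2F_1F_2}{U}.$$
By the AM–GM inequality, this is at least
$$2F_1F_2\,\frac{\sqrt{1+U}-1}{U}=\frac{2F_1F_2}{1+\sqrt{1+U}}.$$
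For $m>2$, apply this case to the first two pairs $(F_i,U_i)$. Then replace them by $(F_1+F_2,\ U_1+U_2+U_1U_2)$ and use induction. ∎

**Proposition 3.5.** *Let $\lambda>0$. If $\mathbb E[e^{\lambda T(s)}]\le L<\infty$ for every split $s$ reachable from $x$, then $K(x)\le(1+\sqrt L)/\lambda$.*

*Proof.* Put $\gamma=1+\sqrt L$ and
$$U(z)=\mathbb E[e^{\lambda T(z)}]-1,\qquad F(z)=\lambda f(z),\qquad \Phi(z)=F(z)-\frac{F(z)^2}{U(z)}.$$
Since $F\le U$, we have $0\le\Phi\le F$.

Fix a split $s$ and cut its toll into $n$ equal pieces. Apply Lemma 3.4 to the pairs $(F(y_i),U(y_i))$ together with $n$ copies of $(\lambda a/n,\ e^{\lambda a/n}-1)$. The combined pair is $(F(s),U(s))$, and $2\sum_{i<j}F_iF_j=\lambda^2(b(s)-a^2/n)$. Each toll piece has $F_i-F_i^2/U_i\ge0$. Dropping these terms and letting $n\to\infty$ gives
$$\Phi(s)\ge\frac{\lambda^2}{\gamma}b(s)+\sum_i\Phi(y_i).\tag{5}$$

For an instance $y$, the Cauchy–Schwarz inequality gives $F(y)^2\le U(y)\,\mathbb E_y[F(s)^2/U(s)]$. Hence $\Phi(y)\ge\mathbb E_y\Phi(s)$. So Lemma 2.1 applies to $H=\gamma\Phi/\lambda^2$, and $g\le H$ on instances. Finally, (1) and (5) give $g(s)\le\gamma\Phi(s)/\lambda^2\le\gamma f(s)/\lambda$. ∎

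### 3.3 The Characterization

**Theorem 3.6 (Main theorem).** *For every PRR with finite expected costs and every instance $x$,*
$$\frac{K(x)}{1+\sqrt2}\ \le\ \Lambda(x)\ \le\ 2K(x),$$
*where infinite values are allowed. The factor $2$ cannot be replaced by a smaller constant.*

*Proof.* The lower bound is Proposition 3.5 with $L=2$ and any finite $1/\lambda>\Lambda(x)$.

The upper bound is trivial if $K(x)\in\{0,\infty\}$. Otherwise, by (1) and (2), the exact moments $f,g$ form a certificate with $\hat K=K(x)$, and Theorem 3.3 applies.

For optimality, take a single instance with toll $1$. With probability $p=(1-\varepsilon)/2$ it makes two calls, and otherwise none. Then $f=1/\varepsilon$ and $B=1+2/\varepsilon$. Lemma 2.1 gives $g\le(1+p(4f+2f^2))/\varepsilon$, so $K\le(1+o(1))\varepsilon^{-2}$ as $\varepsilon\to0$.

If $m=\mathbb E[e^{\lambda T}]$ is finite, then
$$m=e^\lambda(1-p+pm^2)\ge e^\lambda\sqrt{1-\varepsilon^2}\;m.$$
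This forces $\lambda\le(1+o(1))\varepsilon^2/2$. Hence $\Lambda\ge(2-o(1))K$. ∎

In the usual setting, conditioning on the first split changes only the constants.

**Corollary 3.7.** *Suppose that every split makes at most $\ell$ calls and that the toll is determined by the instance. Then*
$$\frac{K_0(x)}{(1+\sqrt2)(\ell+1)}\le\Lambda_0(x)\le2(\ell+2)K_0(x).$$
*If moreover $T(x)$ stochastically dominates $T(y)$ for every reachable $y$, then $\Lambda_0(x)=\|T(x)\|$.*

*Proof.* Averaging over splits gives $\Lambda_0\le\Lambda$. The toll of $y$ satisfies $a\le T(y)$, so the triangle inequality gives $\Lambda\le(\ell+1)\Lambda_0$. Since $a\le f(y)\le K_0$ for every reachable $y$, we also have $B\le(\ell+1)K_0$. Now use (2) and Theorem 3.6. The last claim follows from monotonicity of the norm. ∎

**Remark 1 (Comparison with [26]).** Wang et al. search for $\alpha>1$ and $\tilde f\ge0$ such that
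$$\alpha^{\tilde f(y)}\ge\mathbb E_y\big[\alpha^{a+\sum_i\tilde f(y_i)}\big].$$
Let $K=K(x)$ be positive and finite. By (4), one solution is always $\alpha=e^{1/(2K)}$ and $\tilde f=\log_\alpha W\le2f$. Conversely, suppose a solution has $\alpha^{a+\sum_i\tilde f(y_i)}\le L$ on all reachable splits. Then $\mathbb E[\alpha^{T(s)}]\le L$, so $\ln\alpha\le(1+\sqrt L)/K$ by Proposition 3.5. Among solutions bounded by a fixed $L$, the explicit one thus has the best $\ln\alpha$ up to a constant factor.

**Remark 2 (Computation and nondeterminism).** For a finite PRR whose calls go to strictly smaller instances, (1) computes $K(x)$ in a number of arithmetic operations linear in the length of the table of splits.

Theorem 3.3 also holds when an adaptive adversary chooses among several split distributions, provided the certificate is valid for each of them. Indeed, by (4), the quantity $e^{\lambda\cdot(\text{cost paid})}\prod_{y\text{ pending}}W(y)$ is a supermartingale under every adversary.

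## 4 Tail Bounds without Karp's Condition

We next show that even the second moment need not be computed. It suffices to know that a fixed share of each mean comes from runs of moderate cost.

**Proposition 4.1.** *Let $0<\delta\le1$, and let $t>0$ satisfy $t\ge B(x)$. If $\mathbb E[\min\{T(y),t\}]\ge\delta f(y)$ for every instance $y$ reachable from $x$, then $K(x)\le9t/\delta^2$.*

*Proof.* Put $\eta=(1-1/e)\delta$ and
$$u(z)=1-\mathbb E[e^{-T(z)/t}],\qquad F(z)=f(z)/t,\qquad \Psi(z)=F(z)-u(z).$$
Since $(1-1/e)\min\{r,1\}\le1-e^{-r}\le r$ for $r\ge0$, every reachable instance satisfies $\eta F\le u\le F$.

Fix a split $s$. Write $u_i=u(y_i)$ and $F_i=F(y_i)$ for $i\ge1$. Put $F_0=a/t\le1$ and $u_0=1-e^{-F_0}$. Then $\eta F_i\le u_i\le F_i$ for all $i\ge0$.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $u_0,\dots,u_k$. We have $e_1\le F(s)\le1$ and $3e_3\le e_1e_2$. Bonferroni's inequality gives
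$$u(s)=1-\prod_{i\ge0}(1-u_i)\le e_1-e_2+e_3\le e_1-\tfrac23e_2.$$
Also $F_0-u_0\ge F_0^2/2-F_0^3/6\ge F_0^2/3$. Therefore
$$\Psi(s)\ge\sum_{i\ge1}\Psi(y_i)+\frac{F_0^2}3+\frac{2\eta^2}{3}\sum_{0\le i<j}F_iF_j\ge\sum_{i\ge1}\Psi(y_i)+\frac{\eta^2}{3t^2}\,b(s).$$

Since $\Psi(y)=\mathbb E_y\Psi(s)$, Lemma 2.1 gives $g(y)\le3t^2\Psi(y)/\eta^2\le8tf(y)/\delta^2$. The claim follows from (2). ∎

**Theorem 4.2.** *Suppose there is a constant $\beta$ such that*
$$B(x)\le\beta f(x)\quad\text{for every instance }x.\tag{G}$$
*Then the following are equivalent.*

1. *There are $C,c>0$ such that $\Pr[T(x)>rf(x)]\le Ce^{-cr}$ for all $x$ and all $r\ge0$.*
2. *There is $C'$ such that $g(x)\le C'f(x)^2$ for all $x$.*
3. *There is $\delta\in(0,1]$ such that $\Pr[T(x)\ge\delta f(x)]\ge\delta$ for all $x$.*

*Under statement 3, we have $K(x)\le9\beta f(x)/\delta^4$, and statement 1 holds with $C=2$ and $c=\delta^4/(18\beta)$.*

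*Proof.* Instances with $f(x)=0$ satisfy all the claims trivially. Statement 1 implies statement 2 by integration. Statement 2 gives $\Pr[T(x)\ge f(x)/2]\ge1/(4C')$ by the Paley–Zygmund inequality, so it implies statement 3.

Assume statement 3, fix $x$, and put $t=\beta f(x)$. Every reachable $y$ has $f(y)\le B(x)\le t$. Hence $\mathbb E[\min\{T(y),t\}]\ge\delta^2f(y)$. Proposition 4.1 gives the bound on $K(x)$, and Theorem 3.6 gives $\|T(x)\|\le18\beta f(x)/\delta^4$. ∎

**Remark 3 (The growth assumption).** Consider a recurrence on sizes with toll $a(n)$ and at most $\ell$ calls, none larger than $n$. If its expected cost is non-decreasing, then (G) holds with $\beta=\ell+1$. Such a recurrence therefore has a tail bound of Karp's form whenever its best-case cost, or just its median cost, is at least a constant times its expected cost.

Assumption (G) cannot be omitted. Let $x_n$ pay $1$ and then, with probability $n^{-2}$, call an instance of deterministic cost $n$. Statements 2 and 3 hold, but statement 1 fails.

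**Remark 4 (Comparison with [13]).** Suppose that (Karp) holds and that tolls are determined by the instance. Then (G) holds with $\beta=2$. Write $f=f(x)$ and $\Sigma=\sum_if(y_i)$, so that $\Sigma\le f$ and $\mathbb E_x\Sigma=f-a$. Then
$$\mathbb E_x\Big[b(s)+2\sum_if(y_i)^2\Big]\le\mathbb E_x[(a+\Sigma)^2+\Sigma^2]\le a^2+2a(f-a)+2f(f-a)\le2f^2 .$$
By Lemma 2.1, statement 2 holds with $C'=2$. We recover Karp's theorem up to constants.

The criterion also covers splits that expand the total work. Assume (G), and suppose that each individual subproblem satisfies $f(y_i)\le(1-\varepsilon)f(x)$. Then $\mathbb E_x\sum_if(y_i)^2\le(1-\varepsilon)f(x)^2$, and Lemma 2.1 gives statement 2 with $C'=\beta^2/\varepsilon$.

## 5 Concentration Bounds around the Mean

### 5.1 The Variance Recurrence

In this section, all variances $v(z)=\operatorname{Var}T(z)$ are assumed finite, and $\sigma=\sqrt v$. For an instance $y$ and a split $s$ of $y$, put
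$$M(y)=T(y)-f(y),\qquad M(s)=T(s)-f(y),\qquad d(s)=f(s)-f(y).$$
Then $M(s)=d(s)+\sum_iM(y_i)$, and
$$v(s)=\sum_iv(y_i),\qquad \mathbb E[M(s)^2]=d(s)^2+v(s),\qquad v(y)=\mathbb E_y[d(s)^2+v(s)].\tag{6}$$
With suprema over the splits reachable from $x$, the centered parameters are
$$\Lambda^\circ(x)=\sup_s\|M(s)\|,\qquad K^\circ(x)=\sup_s\left(\frac{\mathbb E[M(s)^4]}{\mathbb E[M(s)^2]}\right)^{1/2}.$$

The *variance recurrence* is the PRR with the same calls, in which the split $s$ has toll $d(s)^2$. Let $Q(z)$ be its cost, and let $b_Q,B_Q,K_Q$ be its parameters.

We use two classical inequalities. If a uniformly integrable martingale has limit $M$, and $Q$ is the sum of its squared increments including the initial value, then:

- $\frac1{81}\mathbb E[Q^2]\le\mathbb E[M^4]\le81\,\mathbb E[Q^2]$ (Burkholder [5]);
- $\mathbb E|M|\le C_D\,\mathbb E\sqrt Q$ for an absolute constant $C_D$ (Davis [6]).

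**Lemma 5.1.** *$M(z)$ is the almost sure and $L^2$ limit of a martingale whose increments are the values $d(\cdot)$ of the splits in the call tree. The sum of its squared increments is $Q(z)$. In particular, $\mathbb E[Q(z)]=\mathbb E[M(z)^2]$.*

*Proof.* Reveal the splits in breadth-first order. Every call is eventually reached, since each split makes finitely many calls. The conditional expectation of the total cost equals the tolls paid plus the sum of $f$ over the pending calls. Revealing a split $s'$ changes it by $d(s')$. This Doob martingale converges to $T(z)$ almost surely and in $L^2$.

Now subtract $f(y)$, where $y$ is the root instance. If $z$ is a split $s$, the resulting martingale starts at $d(s)$, which counts as its first increment. ∎

### 5.2 The Fourth-Moment Criterion

**Proposition 5.2.** $\ \frac15\sqrt{K_Q(x)}\le\Lambda^\circ(x)\le8\sqrt{K_Q(x)}$.

*Proof of the upper bound.* We may assume $0<K_Q<\infty$, where $K_Q=K_Q(x)$. Put $\theta=1/(2\sqrt{K_Q})$. Every reachable split has $d(s)^2\le B_Q\le K_Q$, so $|\theta d(s)|\le1/2$.

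For $|u|\le1/2$ we have $e^{u-u^2}\le1+u$. Fix $s$, let $M_j$ be the martingale of Lemma 5.1, and let $Q_j$ be the partial sums of its squared increments. Then $\exp(\pm\theta M_j-\theta^2Q_j)$ is a supermartingale with initial value at most $3/2$. Fatou's lemma gives
$$\mathbb E\big[e^{\pm\theta M(s)-\theta^2Q(s)}\big]\le3/2.$$

Theorem 3.6 for the variance recurrence gives $\mathbb E[e^{\theta^2Q(s)}]\le2$. By Cauchy–Schwarz, $\mathbb E[e^{\pm\theta M(s)/2}]\le\sqrt3$. Hence $\mathbb E[e^{\theta|M(s)|/2}]\le4$, and Jensen's inequality gives $\|M(s)\|\le4/\theta$.

*Proof of the lower bound.* Let $\lambda>0$ satisfy $\mathbb E[e^{\lambda|M(s)|}]\le2$ for all reachable splits. The same bound then holds for all reachable instances. Moreover,
$$d(s)^2+v(s)=\mathbb E[M(s)^2]\le2/\lambda^2.\tag{7}$$

Define
$$P(z)=\big(\mathbb E[e^{\lambda M(z)}]\;\mathbb E[e^{-\lambda M(z)}]\big)^{1/2}\in[1,2].$$
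The shift $d(s)$ cancels, so $P(s)=\prod_iP(y_i)$. Cauchy–Schwarz gives $P(y)\ge\mathbb E_yP(s)$. If $M'$ is an independent copy of $M(z)$, then
$$P(z)^2=\mathbb E\big[\cosh\big(\lambda(M(z)-M')\big)\big]\ge1+\lambda^2v(z).$$
Put $U=P-1$ and $F=\lambda^2v/3$. Since $P+1\le3$, we have $F\le U$.

Let $\varphi(F,U)=F-F^2/(2U)$ and $\Phi(z)=\varphi(F(z),U(z))$, so that $0\le\Phi\le F$. With $\gamma=1+\sqrt2$, Lemma 3.4 gives
$$\Phi(s)\ge\sum_i\Phi(y_i)+\frac{\lambda^4}{9\gamma}\sum_{i<j}v(y_i)v(y_j).\tag{8}$$
On the region $0\le F\le U$, the function $\varphi$ is concave and non-decreasing in each argument. Also $\mathbb E_yU(s)\le U(y)$, and $\mathbb E_yF(s)\le F(y)$ by (6). Therefore
$$\mathbb E_y\Phi(s)\le\varphi\big(\mathbb E_yF(s),\mathbb E_yU(s)\big)\le\varphi\big(\mathbb E_yF(s),U(y)\big)\le\Phi(y).\tag{9}$$

By (7),
$$b_Q(s)=d(s)^4+2d(s)^2v(s)+2\sum_{i<j}v(y_i)v(y_j)\le\frac{4d(s)^2}{\lambda^2}+2\sum_{i<j}v(y_i)v(y_j).$$
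By (6), (8) and (9), the function $H=4v/\lambda^2+18\gamma\Phi/\lambda^4$ satisfies the hypothesis of Lemma 2.1 for the variance recurrence. Thus $\mathbb E[Q(y)^2]\le(4+6\gamma)v(y)/\lambda^2$. Finally, (2) and (7) give $K_Q\le(6+6\gamma)/\lambda^2<25/\lambda^2$. ∎

**Theorem 5.3.** *For every PRR with finite variances and every instance $x$,*
$$K^\circ(x)/45\le\Lambda^\circ(x)\le72\,K^\circ(x).$$

*Proof.* Lemma 5.1 and Burkholder's inequality give $\frac19K^\circ\le\sqrt{K_Q}\le9K^\circ$. Apply Proposition 5.2. ∎

**Theorem 5.4.** *Suppose that variances are finite and that there is a constant $\beta$ such that*
$$d(s)^2+v(s)\le\beta\,v(x)\quad\text{for every }x\text{ and every split }s\text{ reachable from }x.\tag{G$^\circ$}$$
*Then the following are equivalent.*

1. *There are $C,c>0$ such that $\Pr[|T(x)-f(x)|>r\sigma(x)]\le Ce^{-cr}$ for all $x$ and all $r\ge0$.*
2. *There is $C'$ such that $\mathbb E[(T(x)-f(x))^4]\le C'\sigma(x)^4$ for all $x$.*
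3. *There is $\delta\in(0,1]$ such that $\Pr[|T(x)-f(x)|\ge\delta\sigma(x)]\ge\delta$ for all $x$.*

*Proof.* Instances with $\sigma(x)=0$ are trivial. Statement 1 implies statement 2 by integration. Statement 2 implies statement 3 by the Paley–Zygmund inequality for $M(x)^2$.

Assume statement 3. Davis's inequality gives $\mathbb E\sqrt{Q(x)}\ge\delta^2\sigma(x)/C_D$, while $\mathbb E[Q(x)]=v(x)$. The Paley–Zygmund inequality for $\sqrt{Q(x)}$ gives
$$\Pr[Q(x)\ge\delta'v(x)]\ge\delta',\qquad\text{where }\delta'=\delta^4/(4C_D^2).$$
Assumption (G°) is assumption (G) for the variance recurrence. So Theorem 4.2 yields $K_Q(x)\le9\beta v(x)/\delta'^4$. Proposition 5.2 then gives $\|M(x)\|\le\Lambda^\circ(x)\le24\sqrt\beta\,\sigma(x)/\delta'^2$. ∎

For a recurrence on sizes, (G°) holds when the following are all true:

- the number of calls is bounded, and no call is larger than its caller;
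- $v(m)=O(v(n))$ uniformly for $m\le n$;
- $|d(s)|=O(\sigma(n))$ uniformly over the splits of $n$.

**Corollary 5.5.** *Let the instances be the non-negative integers. Assume finite variances, (G°), and $\sigma(n)>0$ for all large $n$. Suppose that $(T(n)-f(n))/\sigma(n)$ converges in distribution to a limit that is not almost surely $0$. Then statement 1 of Theorem 5.4 holds. Moreover, all moments converge to those of the limit, and so do the moment generating functions near $0$.*

*Proof.* By the portmanteau theorem, statement 3 holds with some $\delta>0$ for all large $n$. Decreasing $\delta$ covers the finitely many remaining $n$. Statement 1 then supplies the uniform integrability needed for the convergence claims. ∎

## 6 Case Studies

### 6.1 A Tail Bound for Random-Facet

An *acyclic unique sink orientation* of the $n$-cube is an acyclic orientation of its edges in which every non-empty face has exactly one sink. The algorithm Random-Facet [11, 16] finds the sink of a face $G$ from a vertex $u\in G$ as follows.

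1. If $G=\{u\}$, return $u$.
2. Otherwise choose a direction $i$ of $G$ uniformly at random. Let $G_i$ be the facet of $G$ whose $i$-th coordinate agrees with $u$.
3. Recursively find the sink $w_i$ of $G_i$, starting from $u$.
4. If the edge of direction $i$ at $w_i$ is incoming, return $w_i$. Otherwise *pivot* along it to $w_i'$, and recurse on the opposite facet from $w_i'$.

Let $N_0=1$ and $N_k=N_{k-1}+\frac1k\sum_{j<k}N_j$. Then $N_k=\sum_j\binom kj/j!\le e^{2\sqrt k}$. Gärtner [9] proved that the expected number of pivots is less than $N_n$. The underlying recurrence makes one call of size $k-1$ and one of uniformly random size below $k$. It violates (Karp) for every $k\ge2$, because $2N_{k-1}>N_k$.

**Theorem 6.1.** *On every acyclic unique sink orientation of the $n$-cube, from every start vertex, and for every $r>0$, Random-Facet makes at least $rN_n$ pivots with probability at most $\dfrac{1}{3(e^{r/6}-1)}$.*

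*Proof.* The sink $w_i$ does not depend on the randomness used to find it. Hence the algorithm is a PRR on instances $(G,u)$. Charge toll $1$ when $G$ is a single vertex and toll $0$ otherwise. The cost is then the number of pivots plus one.

We first recall Gärtner's combinatorial argument. Call a direction *live* for $(G,u)$ if some directed path in $G$ from $u$ uses it, and let $k$ be the number of live directions. Within any face, every vertex has a directed path to the sink. So a direction that is live for a subcall is live for $(G,u)$, and choosing a direction that is not live causes no pivot.

Order the vertices so that all edges point downward. Then $w_i$ is the lowest vertex of $G_i$. List the live directions so that $w_{i_1}\preceq\dots\preceq w_{i_k}$, and suppose $i_j$ is chosen. The first subcall has at most $k-1$ live directions. If there is a pivot, every vertex reachable from $w'_{i_j}$ lies strictly below $w_{i_j}$, and so lies outside $G_{i_l}$ for all $l\ge j$. The second subcall therefore has at most $j-1$ live directions.

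We claim that $\hat f=N_k$, $\hat g=2N_k^2$ and $\hat K=3N_n$ form a certificate. This is immediate at single vertices. For any other split, let $p$ and $q$ be the values of $\hat f$ on the two subcalls, with $q=0$ if there is no second subcall. Then
$$\hat f(s)=p+q,\qquad \hat g(s)=2(p^2+pq+q^2)\le3\max\{p,q\}(p+q).$$
Together with $2N_k^2\le\hat KN_k$, this proves (C3).

If the chosen direction is not live, then $p\le N_k$ and $q=0$, so $\hat f(s)\le N_k$ and $\hat g(s)\le2N_k^2$. If it is $i_j$, then
$$\hat f(s)\le N_{k-1}+N_{j-1},\qquad \hat g(s)\le2N_{k-1}^2+4N_{k-1}N_{j-1}.$$
Averaged over $j=1,\dots,k$, these bounds become $N_k$ and $2N_{k-1}^2+4N_{k-1}(N_k-N_{k-1})\le2N_k^2$. This proves (C1) and (C2), and Theorem 3.3 gives the result. ∎

### 6.2 A Recurrence without a Bound of Karp's Form

Let $T(0)=0$. For $n\ge1$, pay $1$, and with probability $1/2$ make two calls of size $n-1$. Then $f(n)=n$ and $B(n)=2n-1$, so (G) holds.

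By (6), $v(n)=(n-1)^2+v(n-1)$, which gives $K_0(n)=n^2/3+O(n)$. Since $T(n)$ is stochastically increasing, Corollary 3.7 gives $\|T(n)\|=\Theta(n^2)$. The exponential scale is thus the square of the mean.

The deterministic recurrence $T(n)=1+T(n-1)$ has the same expected costs. So the function $f$ alone cannot decide whether a bound of Karp's form holds.

## 7 Related Works

***Previous results on probabilistic recurrences.*** We discussed the sufficient conditions of [13, 23, 26, 22] in Section 1. For scale-invariant limit equations, exponential moments were studied by Rösler [20] and by Alsmeyer and Dyszewski [2]. The contraction method [19] supplies limit laws for many recurrences, and Corollary 5.5 applies to those that satisfy (G°).

Our results concern the exponential scale and do not detect faster decay. For QuickSort, the specialized bounds of McDiarmid and Hayward [17] and of Fill and Hung [8] are stronger. The bound of [22] for QuickSelect is likewise stronger.

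***Previous results on recursive programs.*** Brázdil, Kiefer, Kučera and Hutařová Vařeková [3] proved the bound $\exp(1-\kappa/(8E_{\max}^2))$ for stateless probabilistic pushdown automata, where $E_{\max}<\infty$ is the largest expected running time. These automata are PRRs with unit tolls and at most two calls. Lemma 2.1 with $H=B^2f$ gives $K\le B^2+B=O(E_{\max}^2)$, which recovers the order of their exponent. Theorem 3.6 also determines the uniform scale of each individual automaton up to a constant factor.

***Related ideas in analysis and probability.*** With a single call, passing from uniformly bounded means to exponential moments is the principle behind Khas'minskii's lemma [14] and the John–Nirenberg inequality. Our proofs by one-step inequalities follow the Bellman function method; see [21].

The closest precedent for Theorem 3.6 concerns the equation $u=\mathcal G(u^2)+h$, where $\mathcal G$ is a Green operator. Brezis and Cabré [4] and Kalton and Verbitsky [12] showed that the condition $\mathcal G(h^2)\le Ch$ is sufficient for solvability when $C$ is small. For suitable kernels it is also necessary, with a larger $C$; see also [10]. In probabilistic terms, this is a two-moment criterion for binary branching in which both children start from the same state. Lemmas 3.2 and 3.4 are what allow any number of children, with different and mutually dependent states. The tree-graph inequalities of Aizenman and Newman [1] similarly bound all moments of a percolation cluster through binary trees.

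The supermartingale in the upper bound of Proposition 5.2 is a standard one; see [18].

***Key conceptual difference.*** In [26], improved bounds are obtained by using the whole distribution of each split. Our results show how much of that information matters. For the uniform exponential scale, everything beyond two moments of each reachable split affects the answer by a factor of at most $2(1+\sqrt2)<5$.

## 8 Conclusion and Future Work

We showed that the uniform exponential tail scale of a PRR is its largest ratio of second moment to mean over reachable splits, up to absolute constants. Under the growth assumption (G), this gives a necessary and sufficient replacement for Karp's condition. The same method characterizes uniform exponential concentration around the mean.

Three questions remain. The first is the best constant in the lower bound of Theorem 3.6. The second is whether (G°) can be weakened to allow rare large changes in the expected cost. The third is whether span recurrences, in which the sum over calls becomes a maximum, admit a comparable criterion.
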